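# Consensus Under Constant Communication Delays and Random Link Failures: Exponential Slowdown and the Optimal Worst-Case Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how slow the constant-step consensus algorithm without self-delay can be when links are both delayed and unreliable. The network has $n$ agents and bounded degree. The delays are constant, symmetric and bounded, and the step size $c$ stays below the inverse degree bound by a fixed margin. Links fail bidirectionally and independently of one another, following stationary processes with bounded memory and delivery probabilities bounded below. Delays alone, or failures alone, leave the consensus time at $O(n^2/c)$. Once delays and memory of two steps are allowed, the worst case is shown to be $(n^2/c)\exp(\Theta(c^2n))$, up to constant factors. The best worst-case step size is therefore of order $n^{-1/2}$, and the resulting time is of order $n^{5/2}$. The lower bound holds on a line with a uniform delay of at least two steps, when links fail independently at every step and a failure destroys the messages in transit. For this failure model, the expected consensus value is computed on every graph with a uniform delay. On every network in the class, the weights in the expected consensus value determine the consensus time up to a polynomial factor. Finally, if agents know the delays of their own links, a local correction restores quadratic time and the failure-free consensus value.

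## I. Introduction

Robots that coordinate over a wireless network receive their neighbors' states late, and sometimes not at all. Naderi, Blondin and Roy [1] study the first effect for a protocol in which each agent compares delayed neighbor values with its own current value. They show that, when consensus is reached, the initial value of agent $i$ has a weight proportional to $1+c\sum_j\tau_{ij}$, where $c$ is the step size and $\tau_{ij}$ are the link delays. They also observe that an intermediate step size converges fastest, and they test the protocol over Wi-Fi. This paper asks what becomes of the consensus value, the convergence time and the best step size when the links can also fail.

Each imperfection is mild on its own. Constant delays on a fixed graph change the consensus value in an explicit way [1], [2]. Tsianos and Rabbat [3] bound their effect on the spectral gap by a polynomial in the largest delay. Without delays, Nedić, Olshevsky, Ozdaglar and Tsitsiklis [4] prove a tight quadratic bound for doubly stochastic averaging on switching graphs. Random link failures without delays are treated in [5], [6].

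Less is known when both are present. Convergence under stochastic switching and delays is established in [7]. Nedić and Ozdaglar [8] give a rate for deterministic switching and delays, but the resulting time bound is exponential in the number of agents. The exponential lower bounds of [9], [10] use specially arranged graph sequences and weights that are not doubly stochastic. These results leave open whether symmetric weights, constant delays and independent random failures still give polynomial time.

It is shown here that they need not. The following results hold under Assumption 1, which bounds the degrees, delays, failure memory and step size, and keeps delivery probabilities away from zero.

- If delays and memory of two steps are allowed, the worst-case consensus time is $(n^2/c)\exp(\Theta(c^2n))$, up to constant factors. Its minimum over $c$ is of order $n^{5/2}$ (Theorems 2 and 3).
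- For a uniform delay and stepwise independent failures that destroy messages in transit, the expected consensus value is computed exactly (Theorem 1). A delay of one step is harmless. With two or more steps, a number of agents that does not grow with $n$ can carry almost all the weight (Theorem 2).
- Up to a polynomial factor, a network is slow exactly to the extent that two influential agents are separated by agents of little influence (Theorem 4). For the failure model just described and a delay of at least two, a line with independently sampled reliabilities needs time $\exp(\Theta(\sqrt n))$, provided the sampling law has infinite support (Theorem 5).
- A correction that uses only the delays of an agent's own links removes both the slowdown and the additional bias (Theorem 6).

The analysis uses absolute probability sequences [11], the voter-model martingale [12], and backward random walks, as in [2], [13]. The barrier in Theorem 4 is modeled on the notion of depth in simulated annealing [14], and the $\sqrt n$ exponent arises through Sinai's mechanism [15]. The main new ingredient is Lemma 3. It shows that a delayed link with correlated deliveries transports influence in a preferred direction, although the link is symmetric.

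Section II describes the model. Section III presents the results for uniform and nonuniform delays. Section IV gives examples, and Section V concludes. The longer proofs are in the appendices.

## II. Preliminaries and Problem Description

Consider $n\ge2$ agents on a connected, simple, undirected graph, and write $j\sim i$ for neighbors. Each link $e=\{i,j\}$ has an integer delay $\tau_e=\tau_{ij}=\tau_{ji}\ge0$. It also has a random delivery indicator $h_e(k)=h_{ij}(k)=h_{ji}(k)\in\{0,1\}$ for $k\in\mathbb Z$. The update rule is

$$x_i(k+1)=x_i(k)+c\sum_{j\sim i}h_{ij}(k)\big(x_j(k-\tau_{ij})-x_i(k)\big),\qquad k\ge0.\tag{1}$$

For $h\equiv1$, this is the rule of [1] for one coordinate of the priority vector.

Fix integers $\Delta\ge2$ and $r\ge1$, and numbers $a_0\in(0,1)$ and $\bar c\in(0,1/\Delta)$. The following assumption is in force throughout.

**Assumption 1.** *All degrees are at most $\Delta$, all delays are at most $r$, and $0<c\le\bar c$. The processes $h_e$ are stationary and mutually independent, with $a_e:=\mathbb Eh_e(0)\ge a_0$. For each $k$, the family $(h_e(t))_{t\le k}$ is independent of $(h_e(t))_{t>k+r}$.*

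Positive constants $\kappa,C,c_0,n_0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\Delta,r,a_0,\bar c$. They may change from line to line. Define

$$d_i(k)=\sum_{j\sim i}h_{ij}(k),\qquad \delta_i=\mathbb Ed_i(0),\qquad \rho=1-\bar c\Delta .$$

The main example is the *transit model*. Link $e$ is up at each step with probability $p_e$, called its reliability, independently over links and steps. A message arrives if the link is up from sending to reception. With $\omega_e(k)$ the indicator that $e$ is up,

$$h_e(k)=\omega_e(k-\tau_e)\cdots\omega_e(k),\qquad a_e=p_e^{\tau_e+1}.\tag{2}$$

For zero delay, this is the usual model of independent link failures.

The augmented state $z(k)$ lists $x_i(t)$ for all $i$ and $k-r\le t\le k$. It satisfies $z(k+1)=A(k)z(k)$, where $A(k)$ is a stochastic matrix determined by $h(k)$. Thus the spread $S(k)=\max z(k)-\min z(k)$ is nonincreasing. The *consensus time* is

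$$T=\min\{k:\ \mathbb ES(k)\le S(0)/2\ \text{ for every deterministic } z(0)\}.$$

By translation, scaling and convexity, it suffices to consider binary $z(0)$.

For binary $z(0)$, a *copy process* $\xi$ is started from the same history. At each step, independently of everything else, agent $i$ chooses at most one neighbor, each with probability $c$. If it chooses $j$ at step $k$ and $h_{ij}(k)=1$, then $\xi_i(k+1)=\xi_j(k-\tau_{ij})$. Otherwise $\xi_i(k+1)=\xi_i(k)$. It follows that $x_i(k)=\mathbb E[\xi_i(k)\mid h]$.

Tracing the copies backward from $(i,k)$ defines its *ancestral path*. Let $\zeta(k)$ be the augmented state of $\xi$, and let $N$ be the first time at which all its entries agree. Then $\mathbb ES(k)\le\mathbb P(N>k)$.

## III. Main Results

Three lemmas are used in both delay scenarios. The first extends the conserved quantity of [1] to unreliable links.

**Lemma 1.** *Almost surely, all agents converge to a common value $\alpha$. There are variables $g_i(k)\in[0,1]$, each given by a time-independent function of $(h(k),h(k+1),\dots)$, such that*

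$$g_i(k)-g_i(k+1)=c\sum_{j\sim i}\big[h_{ij}(k+\tau_{ij})g_j(k+\tau_{ij}+1)-h_{ij}(k)g_i(k+1)\big]\tag{3}$$

*and, for $k\ge0$,*

$$\alpha=\sum_ig_i(k)x_i(k)+c\sum_i\sum_{j\sim i}\sum_{t=k}^{k+\tau_{ij}-1}h_{ij}(t)g_i(t+1)x_j(t-\tau_{ij}).\tag{4}$$

*Put $\bar g_i=\mathbb Eg_i(0)$, $F_{ij}=c\,\mathbb E[h_{ij}(0)g_i(1)]$ and $\pi_i=\bar g_i+\sum_{j\sim i}\tau_{ij}F_{ji}$. Then $\sum_i\pi_i=1$, and*

$$\sum_{j\sim i}F_{ij}=\sum_{j\sim i}F_{ji},\qquad F_{ij}/c\asymp\bar g_i\asymp\bar g_j\asymp\pi_i>0\quad(j\sim i).\tag{5}$$

*If each agent's initial history is constant, then $\mathbb E\alpha=\sum_i\pi_ix_i(0)$.*

The number $\pi_i$ is called the *influence* of agent $i$.

*Proof.* With positive probability, all links deliver at the steps $k+l(r+1)$, $1\le l\le n$. Put $L=(n+1)(r+1)$. On that event, every entry of $z(k+L)$ gives weight at least $\min(c,\rho)^L$ to $x_1(k)$. These events are independent for widely spaced $k$, so infinitely many occur.

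Hence $A(t)\cdots A(k)\to\mathbf 1\gamma(k)$ as $t\to\infty$, for stochastic row vectors satisfying $\gamma(k)=\gamma(k+1)A(k)$. In particular, $\alpha=\gamma(k)z(k)$. Let $g_j(k)$ be the coefficient of $x_j(k)$ in this expression. By downward induction on $s\ge1$, the coefficient of $x_j(k-s)$ is

$$c\sum_{i\sim j:\ \tau_{ij}\ge s}h_{ij}(k+\tau_{ij}-s)\,g_i(k+\tau_{ij}-s+1).$$

This gives (4), and the equation for $s=0$ gives (3). Taking expectations yields the formula for $\mathbb E\alpha$, the identity $\sum_i\pi_i=1$, and the balance equation in (5).

By (3) and Assumption 1,

$$g_i(k)\ge\rho^rg_i(k+r),\quad\text{and } g_i(k+r)\text{ is independent of }(h(t))_{t<k}.\tag{6}$$

Thus $ca_0\rho^r\bar g_i\le F_{ij}\le c\bar g_i$. Balance at $j$ gives $F_{ij}\le c\Delta\bar g_j$. The comparisons in (5) follow, and positivity follows from connectivity. ∎

**Lemma 2.** *In the copy process, agent $i$ changes its value at most $C/\pi_i^2$ times in expectation. Moreover, $T\le C/(c\,\pi_{\min}^2)$, where $\pi_{\min}=\min_i\pi_i$.*

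*Proof.* Given $h$ and the earlier choices, agent $i$ changes its value at step $k$ with probability

$$q_i(k)=c\sum_{j\sim i}h_{ij}(k)\,|\xi_j(k-\tau_{ij})-\xi_i(k)|\le1-\rho .$$

Given $h$, the process $\gamma(k)\zeta(k)$ is a martingale in $[0,1]$. Its increment at step $k$ has conditional variance $\sum_ig_i(k+1)^2q_i(k)(1-q_i(k))$. Summing over $k$, and using (6) and Jensen's inequality, gives

$$\sum_i\pi_i^2\ \mathbb E\sum_{k\ge0}q_i(k)\le C.$$

This proves the first claim. It also shows that $Q:=\mathbb E\sum_{k,i}q_i(k)\le C/\pi_{\min}^2$.

Suppose the agents disagree at time $k$, and select a link with $\xi_i(k)\ne\xi_j(k)$. Conditionally on the past, it delivers at step $k+r$ with probability at least $a_0$. In that case, either $i$ or $j$ changes value during steps $k,\dots,k+r-1$, or $q_i(k+r)\ge c$. Every nonzero $q_l(t)$ is at least $c$, so both alternatives give $\sum_{t=k}^{k+r}\sum_lq_l(t)\ge c$. The expected number of times at which the agents disagree is therefore at most $(r+1)Q/(ca_0)$.

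If $r\le k<N$ and the agents agree at time $k$, then some value changed in the preceding $r$ steps. Hence

$$\mathbb EN\le r+rQ+\frac{(r+1)Q}{ca_0}.\tag{7}$$

Markov's inequality completes the proof. ∎

Without delays, the average is preserved, so $\pi_i=1/n$. Without failures, $F_{ij}=c\bar g_i$, so (5) forces $\bar g$ to be constant, and the weights of [1] are recovered. In both cases, Lemma 2 gives $T\le Cn^2/c$.

The interaction between delay and failures is measured by

$$\beta_e=\frac1{a_e}\sum_{s\ge1}\min(s-1,\tau_e)\operatorname{Cov}\big(h_e(0),h_e(s)\big).$$

**Lemma 3.** *For every link $e=\{i,j\}$,*

$$\frac{F_{ij}-F_{ji}}c=\big(a_e+O(c)\big)(\bar g_i-\bar g_j)+\big(c^2a_e\beta_e(\delta_i-\delta_j)+O(c^3)\big)\bar g_i.\tag{8}$$

*Proof.* See Appendix I. ∎

On a tree, (5) implies $F_{ij}=F_{ji}$. For $c\le c_0$, it follows that

$$\log(\bar g_j/\bar g_i)=c^2\beta_e(\delta_i-\delta_j)+O(c^3).$$

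These increments need not cancel along a path. Suppose three link types, with parameters $(a_s,\beta_s)$ for $s=1,2,3$, repeat along a line. Away from the ends, summing over one period gives

$$\log\frac{\bar g_{l+3}}{\bar g_l}=c^2\det\begin{pmatrix}1&a_1&\beta_1\\1&a_2&\beta_2\\1&a_3&\beta_3\end{pmatrix}+O(c^3).\tag{9}$$

### A. Uniform delays

This subsection concerns the transit model with $\tau_e=\tau$ on all links. Assumption 1 then restricts the reliabilities to $[p_0,1]$, where $p_0=a_0^{1/(\tau+1)}$. Define

$$M_i(k)=\sum_{t\ge k}\ \prod_{k\le u<t}\big(1-cd_i(u)\big),\qquad \bar M_i=\mathbb EM_i(0),\qquad K_{ij}=c\,\mathbb E[h_{ij}(0)M_i(1)],$$

with $K_{ij}=0$ unless $j\sim i$. The variables $h_e(u)$, $u\in(\tau+1)\mathbb Z$, are independent. Hence $\bar M_i\le(\tau+1)/(ca_e)$ for any link $e$ at $i$.

Both $\bar M_i$ and $K_{ij}$ are local quantities. Indeed, $M_i(k)=1+(1-cd_i(k))M_i(k+1)$. Conditioning on the preceding $\tau$ states of the links at $i$ turns this recursion into a finite linear system $y=\mathbf 1+Py$. The matrix $P$ has polynomial entries and spectral radius below one. Thus $\bar M_i$ and $K_{ij}$ are rational functions of $c$ and the reliabilities at $i$, with no poles for $c\in(0,\bar c]$ and reliabilities in $(0,1]$.

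**Lemma 4.** *Let $e=\{i,j\}$ have reliability $p$. Let $M'$ be $M_i(1)$ computed with $\omega_e(t)$ set to $1$ for all $t\le0$. Put*

$$P_u=\prod_{v=1}^{u-1}\Big(1-c\sum_{f\ni i,\ f\ne e}h_f(-v)\Big),\qquad\theta_u=\frac{\mathbb E[P_uM']}{\mathbb EM'}\in[0,1].$$

*Then*

$$K_{ij}=\frac{c\bar M_i\,p^{\tau+1}}{D_{ij}},\qquad D_{ij}=1+c\sum_{u=1}^\tau(p^u-p^{\tau+1})\,\theta_u.\tag{10}$$

*Proof.* See Appendix II. ∎

**Theorem 1.** *In the transit model with uniform delay $\tau$, the matrix $K$ is stochastic, and*

$$\pi_i=\nu_i(\bar M_i+\tau),\qquad F_{ij}=\nu_iK_{ij}.$$

*Here $\nu$ is the positive solution of $\nu K=\nu$ for which the influences sum to one. If $\tau=1$, then $T\le Cn^2/c$ and*

$$\pi_i\ \propto\ 1+c\sum_{j\sim i}\frac{p_{ij}^2}{1+cp_{ij}(1-p_{ij})}.$$

*Proof.* Put $I_i(t)=c\sum_{j\sim i}h_{ij}(t+\tau)g_j(t+\tau+1)$ and $\nu_i=\mathbb EI_i(0)=\sum_jF_{ji}$. Iterating (3) gives

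$$g_i(1)=\sum_{t\ge1}I_i(t)\prod_{1\le u<t}\big(1-cd_i(u)\big).$$

The variable $I_i(t)$ involves link states at times at least $t$. The product and $h_{ij}(0)$ involve only earlier link states. Hence $\bar g_i=\nu_i\bar M_i$ and $F_{ij}=\nu_iK_{ij}$. The definition of $\nu$ gives $\nu K=\nu$, and (5) shows that $K$ is stochastic. Since $K$ is irreducible, $\nu$ is unique up to scale.

Let $\tau=1$. Since $\theta_1=1$, equation (10) gives $F_{ij}=c\bar g_iw_{ij}$, with the symmetric weights $w_{ij}=p_{ij}^2/(1+cp_{ij}(1-p_{ij}))$. By (5), $\bar g$ is constant. This gives the stated influences, and Lemma 2 bounds $T$. ∎

Now consider a line whose link $l$ joins agents $l$ and $l+1$ and has reliability $p_l$. Write $F_l=F_{l,l+1}=F_{l+1,l}$. By Theorem 1,

$$\log\frac{F_l}{F_{l-1}}=\log\frac{K_{l,l+1}}{K_{l,l-1}}=:\varphi(p_{l-1},p_l).\tag{11}$$

The function $\varphi$ is antisymmetric. By (5), it is $O(1)$ on $[p_0,1]^2$. Define

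$$\Gamma(p,p',p'')=\varphi(p,p')+\varphi(p',p'')+\varphi(p'',p).$$

**Lemma 5.** *Let $\tau\ge2$ and $0<c\le\bar c$. Then $e^\Gamma$ is a rational function of the three reliabilities and is not identically one. Moreover, some triple in $[p_0,1]^3$ satisfies $\Gamma\le-\kappa c^2$.*

*Proof.* See Appendix II. ∎

**Theorem 2.** *Let $2\le\tau\le r$, $0<c\le\bar c$ and $n\ge n_0$. In the transit model with uniform delay $\tau$, there is a line of $n$ agents with*

$$T\ge\kappa\,\frac{n^2}c\,e^{\kappa c^2n}.\tag{12}$$

*There is also a line of $n$ agents on which $\sum_{i>L}\pi_i\le Ce^{-\kappa c^2L}$ for every $L\ge0$.*

*Proof.* Take the triple from Lemma 5. If it is repeated along the whole line, (5) and (11) give $\pi_i\asymp e^{\Gamma i/3}/\sum_je^{\Gamma j/3}$. This proves the second claim.

For the first claim, repeat the triple from each end toward the middle agent $m=\lceil n/2\rceil$. Give the agents $l<m$ the initial history $0$, and give the others the initial history $1$. For $l<m$ and $t\ge1$, iterating (1) gives

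$$x_l(t)=\sum_{v=1}^t\sum_{j\sim l}\Big[c\,h_{lj}(t-v)\prod_{t-v<u<t}\big(1-cd_l(u)\big)\Big]x_j(t-v-\tau).$$

The bracket involves only link states at times at least $t-v-\tau$. It is therefore independent of $x_j(t-v-\tau)$. Its mean $k_{lj}(v)$ satisfies $k_{lj}(v)\le c$ and $\sum_{v\ge1}k_{lj}(v)=K_{lj}$.

Thus $k_l(v)=\sum_jk_{lj}(v)$ is a probability distribution with $k_l(v)\le2c$. At least half of its mass lies on $v>1/(4c)$, so

$$\sum_{v\ge1}k_l(v)\min(8cv,2)\ge1.\tag{13}$$

Define $y_1=0$ and $y_{l+1}-y_l=(\nu_1+\dots+\nu_l)/F_l$. Then $(Ky)_l=y_l+1$ for $l<m$. It is claimed that

$$y_m\,\mathbb Ex_l(t)\le y_l+2+8c\max(t,0)\qquad(l\le m).\tag{14}$$

This is clear if $t\le0$ or $l=m$. Otherwise, induction on $t$ gives

$$\begin{aligned}y_m\,\mathbb Ex_l(t)&\le y_l+1+\sum_{v=1}^tk_l(v)\big(2+8c(t-v)\big)\\&\le y_l+3+8ct-\sum_{v\ge1}k_l(v)\min(8cv,2),\end{aligned}$$

and (13) proves the claim.

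Since $\nu_i\ge F_i$, equation (11) yields

$$y_m\ge\sum_{1\le i\le l<m}\frac{F_i}{F_l}\ge\kappa\sum_{1\le i\le l<m}e^{|\Gamma|(l-i)/3}\ge\kappa n^2e^{\kappa c^2n}=:H.$$

By (14), $\mathbb Ex_1(t)\le(2+8ct)/H$. The same argument gives this bound for $\mathbb E[1-x_n(t)]$. Hence $\mathbb ES(t)>1/2$ as long as $2+8ct<H/4$. Therefore $T\ge(H-8)/(32c)$, which gives (12) for $n\ge n_0$. ∎

### B. Nonuniform delays

The next theorem shows that (12) is the worst possible behavior, up to the constants. It applies to all graphs, delays and delivery processes allowed by Assumption 1.

**Theorem 3.** *Under Assumption 1,*

$$\max_{i,j}\frac{\pi_i}{\pi_j}\le Ce^{Cc^2n},\qquad T\le C\,\frac{n^2}c\,e^{Cc^2n}.$$

*Proof.* Let $c\le c_0$, with $c_0$ small. Apply (8) once to each link. It gives positive numbers $W_{ij}$ such that

$$F_{ij}-F_{ji}=c\,(W_{ij}\bar g_i-W_{ji}\bar g_j),\qquad W_{ij}/W_{ji}=1+O(c^2).$$

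By (5), $\bar g$ is stationary for the Markov chain with transition rates $W_{ij}$.

The Markov chain tree theorem [16] states that $\bar g_i$ is then proportional to the sum, over spanning trees, of the product of the rates on the edges oriented toward $i$. Moving the root reverses at most $n-1$ edges. Hence $\bar g_i/\bar g_j\le e^{Cc^2n}$.

For $c>c_0$, the same estimate follows by applying (5) along a path and enlarging $C$. In both cases, (5) gives the first claim. Thus $\pi_{\min}\ge\kappa e^{-Cc^2n}/n$, and Lemma 2 gives the second. ∎

#### 1) Effect of the step size

Let $r\ge2$, and let $T^*(n,c)$ be the supremum of $T$ over all $n$-agent networks satisfying Assumption 1. Write $c=s/\sqrt n$. For $n\ge n_0$, Theorems 2 and 3 give

$$\kappa\,n^{5/2}\,\frac{e^{\kappa s^2}}s\le T^*(n,c)\le C\,n^{5/2}\,\frac{e^{Cs^2}}s.$$

Consequently,

$$\inf_{0<c\le\bar c}T^*(n,c)\asymp n^{5/2},$$

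and this order is attained exactly when $c$ is of order $n^{-1/2}$. A step size in $(0,\bar c]$ chosen only from bounds on the degree and the delay always converges, but it cannot guarantee polynomial time.

#### 2) The consensus time of a given network

Let $b$ be an agent of largest influence. Define the *influence barrier*

$$\Lambda=\max_i\ \min_{\text{paths }\mathcal P\text{ from }i\text{ to }b}\ \max_{v\in\mathcal P}\ \frac{\pi_i}{\pi_v}\ \ge1.$$

**Lemma 6.** *Extend the choices of the copy process to all integer times. Every ancestral path reaches agent $b$ after an expected time of at most $Cn^2\Lambda/c$.*

*Proof.* See Appendix III. ∎

**Theorem 4.** *Under Assumption 1,*

$$\frac{\kappa\Lambda}{nc}\le T\le\frac{Cn^5\Lambda}c.$$

*Proof.* For the upper bound, divide time into windows of length $L=\lceil Cn^3\Lambda/c\rceil$. The augmented state at the end of a window has $n(r+1)$ entries. By Lemma 6, Markov's inequality and a union bound, all their ancestral paths reach $b$ inside the window with probability at least $3/4$.

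Since $\pi_b\ge1/n$, Lemma 2 shows that $b$ changes value at most $Cn^2$ times in expectation. Hence, in one of the first $\lceil4Cn^2\rceil$ windows, $b$ keeps its value with probability at least $3/4$. When both events occur, all entries agree at the end of that window. This has probability at least $1/2$.

For the lower bound, suppose first that $\Lambda>1$, and let $i$ attain the maximum. Let $\mathcal A$ be the component of $i$ in the subgraph induced by $\{v:\pi_v>\pi_i/\Lambda\}$. If $\Lambda=1$, take any $i\ne b$ and $\mathcal A=\{i\}$. In both cases $b\notin\mathcal A$, and (5) gives

$$\sum_{u\in\mathcal A,\ v\notin\mathcal A,\ u\sim v}(F_{uv}+F_{vu})\le Cnc\,\pi_i/\Lambda .$$

Take the initial history to be $1$ on $\mathcal A$ and $0$ elsewhere. Given $h$, select an entry of the augmented state at time $k$ with law $\gamma(k)$, and follow its ancestral path. Since $\gamma(t)=\gamma(t+1)A(t)$, the path visits $(u,t)$ with conditional probability $g_u(t)$. At each step, it therefore moves from $u$ to $v$ with unconditional probability $F_{uv}$.

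A path from $i$ can carry the value $0$, or a path from $b$ the value $1$, only if it crosses the boundary of $\mathcal A$. Thus

$$\mathbb E[g_i(k)(1-x_i(k))]+\mathbb E[g_b(k)x_b(k)]\le Cknc\,\pi_i/\Lambda .$$

By (6) and $\pi_b\ge\pi_i$, it follows that $\mathbb E[x_i(k)-x_b(k)]\ge1-Cknc/\Lambda$. ∎

On a line, the definition of $\Lambda$ reduces to

$$\Lambda=\max_{i\le v\le j}\ \frac{\min(\pi_i,\pi_j)}{\pi_v}.\tag{15}$$

This formula shows that the slowdown requires neither the transit model nor a designed arrangement of the links.

**Theorem 5.**

*(a) Fix three link types, each consisting of a delay and a delivery law allowed by Assumption 1. Suppose that their points $(a,\beta)$ are not collinear. For every sufficiently small fixed $c$, there are lines built from these types on which $T$ grows exponentially in $n$.*

*(b) Consider the transit model on a line, with fixed uniform delay $2\le\tau\le r$ and fixed $c\in(0,\bar c]$. Sample the reliabilities independently from a law on $[p_0,1]$ with infinite support, and regard $T$ as a function of them. There is $\sigma>0$, depending on $\tau$, $c$ and the law, such that*

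$$\frac{\log T}{\sigma\sqrt n}\ \Longrightarrow\ \max_{0\le s\le t\le u\le1}\big[\min(B_s,B_u)-B_t\big]$$

*in distribution, where $B$ is a standard Brownian motion. The limit is almost surely positive.*

*Proof.* (a) Order the types so that the determinant in (9) is negative, and repeat them from each end toward the middle. By (5) and (9), both end agents have exponentially more influence than the middle agent. Apply (15) and Theorem 4.

(b) Let $X$ have the sampling law. Put

$$\psi(p)=\mathbb E\varphi(X,p),\qquad\varphi_0(p,p')=\varphi(p,p')+\psi(p)-\psi(p').$$

Antisymmetry gives $\mathbb E\varphi_0(p,X)=0$ for every $p$. Thus the variables $\varphi_0(p_{l-1},p_l)$ are bounded, stationary, ergodic martingale differences. Let $\sigma^2$ be their variance.

If $\sigma=0$, continuity shows that $\varphi_0$ vanishes on pairs from the support. Then $\Gamma$, which is also the cyclic sum of $\varphi_0$, vanishes on all triples from an infinite set. The rational function $e^\Gamma$ would be identically one, contrary to Lemma 5. Hence $\sigma>0$.

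By (5) and (11), uniformly in $l<n$,

$$\log(\pi_l/\pi_1)=\sum_{j=2}^l\varphi_0(p_{j-1},p_j)+O(1).$$

The interpolated partial sums of stationary ergodic martingale differences of variance $\sigma^2$, divided by $\sigma\sqrt n$, converge in distribution to $B$ [17, Sec. 18]. The functional in the statement is continuous in the uniform norm. The convergence now follows from (15) and Theorem 4. The limit is positive because $B$ almost surely has a strict local minimum in $(0,1)$. ∎

### C. Restoring quadratic time

Rule (1) replaces a missing message by the agent's own current value, as in the biased compensation of [5]. Suppose instead that the agent uses its own value from the time at which the missing message was sent:

$$x_i(k+1)=x_i(k)+c\sum_{j\sim i}\big[h_{ij}(k)x_j(k-\tau_{ij})+(1-h_{ij}(k))x_i(k-\tau_{ij})-x_i(k)\big].\tag{16}$$

Each agent must know the delays of its own links and store its last $r$ values. The failure statistics are not needed.

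**Theorem 6.** *Under Assumption 1, rule (16) reaches consensus almost surely and satisfies $T\le Cn^2/c$. For constant initial histories, its limit is almost surely the failure-free value of [1],*

$$\alpha=\frac{\sum_i\big(1+c\sum_{j\sim i}\tau_{ij}\big)x_i(0)}{n+2c\sum_e\tau_e}.$$

*Proof.* Put $Z(k)=\sum_i\big[x_i(k)+c\sum_{j\sim i}\sum_{s=1}^{\tau_{ij}}x_i(k-s)\big]$. By symmetry,

$$Z(k+1)-Z(k)=c\sum_i\sum_{j\sim i}h_{ij}(k)\big(x_j(k-\tau_{ij})-x_i(k-\tau_{ij})\big)=0.$$

Modify the copy process so that an agent $i$ choosing a failed link $\{i,j\}$ copies $\xi_i(k-\tau_{ij})$. Let $q_i(k)$ again denote the conditional probability of a change.

Evaluated on this process, $Z(k)$ is a martingale in $[0,(1+r)n]$. Its increment at step $k$ has conditional variance at least $\rho\sum_iq_i(k)$. Hence $Q\le Cn^2$. The proof of (7) is unchanged and gives $\mathbb EN\le Cn^2/c$. This proves convergence and the bound on $T$. Conservation of $Z$ identifies the limit. ∎

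## IV. Examples

The following examples are direct evaluations of the formulas above. In the transit model,

$$\beta_e=\sum_{s=2}^{\tau_e}(s-1)\big(p_e^s-p_e^{\tau_e+1}\big).\tag{17}$$

*Uniform delay.* For $\tau=2$ and reliabilities $p_1,p_2,p_3$, the determinant in (9) is

$$-(p_2-p_1)(p_3-p_1)(p_3-p_2)(p_1p_2+p_2p_3+p_3p_1).$$

Thus Theorem 5(a) applies to any three distinct reliabilities. For $(1/2,3/4,1)$, the determinant is $-13/256$, so the effect becomes visible only on long lines. It can be much stronger for longer delays. For $\tau=7$, $c=1/4$ and reliabilities $(0.8,1,\varepsilon)$, equation (20) below shows that the influence ratio over three agents tends to about $0.896$ as $\varepsilon\to0$.

*Identical reliabilities.* If all links have reliability $p\in(0,1)$ and the delays are $1,2,3$, the determinant is $-2p^5(1-p)^2$. Nonuniform delays can therefore cause the slowdown even when all links are equally reliable.

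*Unit delay with longer outages.* Let $\tau_e=1$ and $h_e(k)=\omega_e(k-2)\omega_e(k-1)\omega_e(k)$. Then $(a_e,\beta_e)=(p_e^3,\,p_e^2-p_e^3)$, as in the first example. The exception for $\tau=1$ in Theorem 1 thus depends on the short memory of the transit model.

## V. Conclusion

Constant delays and independent link failures are each compatible with quadratic consensus time, but together they can make that time exponential. Under Assumption 1 with $r\ge2$, the worst case is $(n^2/c)\exp(\Theta(c^2n))$, up to constant factors. Tuning the step size reduces it to order $n^{5/2}$ and no further. With known link delays, rule (16) recovers order $n^2$ and the failure-free consensus value.

The constants in the upper and lower exponents have not been matched. Unbounded degrees, failures with unbounded memory, and the typical behavior on two-dimensional grids remain open.

## Appendix I: Proof of Lemma 3

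By (3) and (5), $\mathbb E|g_v(t)-g_v(t+1)|\le Cc\bar g_v$ for every agent $v$. Let $X$ be a centered function of $(h(t))_{t\le u}$ with $|X|\le2$. It is independent of $g_v(u+r+1)$, so summing (3) gives

$$\mathbb E[Xg_v(u+1)]=c\sum_{s=u+1}^{u+r}\sum_{l\sim v}\mathbb E\Big[X\big(h_{vl}(s+\tau_{vl})g_l(s+\tau_{vl}+1)-h_{vl}(s)g_v(s+1)\big)\Big].\tag{18}$$

Replace each $g$ on the right by its value at time $u+3r+1$. This changes the right side by $O(c^2\bar g_v)$, and the new values are independent of all the other factors. Hence

$$\mathbb E[Xg_v(u+1)]=c\sum_{s>u}\sum_{l\sim v}\Big(\mathbb E[Xh_{vl}(s+\tau_{vl})]\,\bar g_l-\mathbb E[Xh_{vl}(s)]\,\bar g_v\Big)+O(c^2\bar g_v),\tag{19}$$

where the terms with $s>u+r$ vanish.

Fix $e=\{i,j\}$. Put $\eta=h_e(0)-a_e$, $R(s)=\mathbb E[\eta h_e(s)]$ and $\Phi(f,v,u)=\mathbb E[\eta h_f(u)g_v(u+1)]$. Applying (18) with $X=\eta$ gives the exact identity

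$$\frac{F_{ij}}c=a_e\bar g_i+c\sum_{u=1}^r\ \sum_{f=\{i,l\}}\big[\Phi(f,l,u+\tau_f)-\Phi(f,i,u)\big].$$

*Terms with $f=e$.* Write $\eta h_e(u)=R(u)+X$ and apply (19). Since $X$ is centered and depends only on $h_e$, no other link contributes to the main term. These terms add

$$c\,(\lambda\bar g_i+\lambda'\bar g_j)+O(c^3\bar g_i)$$

to $F_{ij}/c$. The bounded numbers $\lambda,\lambda'$ depend only on $c$, $\tau_e$ and the law of $h_e$. The same numbers occur in $F_{ji}/c$, with $i$ and $j$ exchanged.

*Terms with $f=\{i,l\}\ne e$.* Here $X=\eta h_f(u)$ is centered. By independence of the links, $\mathbb E[Xh_{f'}(s)]$ equals $a_fR(s)$ if $f'=e$, and is zero otherwise. Since $l$ is not an endpoint of $e$, equation (19) gives $\Phi(f,l,\cdot)=O(c^2\bar g_i)$. It also gives

$$\Phi(f,i,u)=ca_f\sum_{s>u}\big[R(s+\tau_e)\bar g_j-R(s)\bar g_i\big]+O(c^2\bar g_i).$$

After summation over $u$ and $f$, these terms add

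$$c^2(\delta_i-a_e)\sum_{s\ge1}(s-1)\big[R(s)\bar g_i-R(s+\tau_e)\bar g_j\big]+O(c^3\bar g_i).$$

Since $\sum_{s\ge1}(s-1)[R(s)-R(s+\tau_e)]=a_e\beta_e$, this equals

$$c^2(\delta_i-a_e)a_e\beta_e\,\bar g_i+O(c^2)(\bar g_i-\bar g_j)+O(c^3\bar g_i).$$

Subtracting the corresponding expansion of $F_{ji}/c$ and collecting the multiples of $\bar g_i-\bar g_j$ proves (8). ∎

## Appendix II: Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* Primes denote quantities computed with $\omega_e(t)=1$ for $t\le0$. On the event $h_e(0)=1$, one has $M_i(1)=M'$. Also, $M'$ is independent of that event. Therefore $K_{ij}=cp^{\tau+1}\mathbb EM'$.

Since $M_i(\tau+1)=M_i'(\tau+1)$, subtracting the recursions for $M_i$ and $M_i'$ gives

$$M_i(1)-M'=c\sum_{u=1}^\tau\big(h_e'(u)-h_e(u)\big)M_i'(u+1)\prod_{v=1}^{u-1}\big(1-cd_i(v)\big).$$

The factor $h_e'(u)-h_e(u)$ indicates that $e$ is up throughout $[1,u]$ and down at some time in $[u-\tau,0]$. This event has probability $p^u-p^{\tau+1}$.

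On this event, $h_e(v)=0$ for $1\le v\le u$, so link $e$ can be omitted from the product. Moreover, $M_i'(u+1)$ equals $M_i(u+1)$ computed with $e$ up at all times $t\le u$. After these two substitutions, the remaining factors are jointly independent of the event. Shifting time by $u$ yields

$$\bar M_i-\mathbb EM'=c\sum_{u=1}^\tau(p^u-p^{\tau+1})\,\mathbb E[P_uM'].$$

Thus $\bar M_i=D_{ij}\,\mathbb EM'$, which proves (10). ∎

*Proof of Lemma 5.* Rationality follows from that of $K$. At an agent of degree two, write $D(p\mid p')$ for the denominator in (10) when $e$ has reliability $p$ and the other link has reliability $p'$. This is defined for all reliabilities in $(0,1]$, and

$$e^{\Gamma(p,1,\varepsilon)}=\frac{D(p\mid1)\,D(1\mid\varepsilon)\,D(\varepsilon\mid p)}{D(1\mid p)\,D(\varepsilon\mid1)\,D(p\mid\varepsilon)}.$$

Fix $p\in(0,1)$ and let $\varepsilon\to0$. Then $D(1\mid\cdot)=1$ and $D(\varepsilon\mid\cdot)\to1$. In $D(p\mid1)$, one has $\theta_u=(1-c)^{u-1}$.

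For $D(p\mid\varepsilon)$, note that $1\le M'\le\tau+M_i(\tau+1)$, and that $M_i(\tau+1)$ is independent of $P_u$. Since $\bar M_i\le(\tau+1)/(cp^{\tau+1})$,

$$1-\theta_u\le(\tau+\bar M_i)\,\mathbb P(P_u\ne1)\to0.$$

Consequently,

$$\lim_{\varepsilon\to0}e^{\Gamma(p,1,\varepsilon)}=\frac{1+c\sum_{u=1}^\tau(1-c)^{u-1}(p^u-p^{\tau+1})}{1+c\sum_{u=1}^\tau(p^u-p^{\tau+1})}.\tag{20}$$

For $\tau\ge2$, this is less than one. Thus $e^\Gamma$ is not identically one and, being rational, is not identically one on $[p_0,1]^3$.

It follows that $\max_{[p_0,1]^3}|\Gamma|$ is a positive continuous function of $c\in(0,\bar c]$. It remains to bound it below near $c=0$. On a line of period three, $F_l/\bar g_l=K_{l,l+1}/\bar M_l$ is periodic away from the ends. Hence $\Gamma$ equals the left side of (9). By (17),

$$\beta=\sum_{s=2}^\tau(s-1)\big(a^{s/(\tau+1)}-a\big)$$

is a strictly concave function of $a$. Any fixed triple of distinct reliabilities therefore gives a nonzero determinant, and $|\Gamma|\ge\kappa c^2$ for small $c$. Compactness covers the remaining step sizes. Exchanging two reliabilities, if necessary, makes $\Gamma$ negative. ∎

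## Appendix III: Proof of Lemma 6

By stationarity, the path may be started at time $0$. For $l\ge1$, call the time $-lr$ a *renewal at $v$* if the path visits $(v,-(l-1)r)$ and agent $v$ chooses no neighbor during the steps $-lr,\dots,-(l-1)r-1$.

Such a renewal, together with the path leading to it, is determined by the choices at steps at least $-lr$ and the deliveries at steps at least $-(l-1)r$. The continuation from $(v,-lr)$ uses only steps at most $-lr-1$. By Assumption 1, it is an independent copy of the path from $(v,0)$. The positions at successive renewals therefore form a Markov chain $\tilde K$ on the agents. It has three properties.

1. *The expected time to the next renewal is at most $C$.* Given the path down to a multiple of $r$, consider the agent at which it sits or toward which it is traveling. With probability at least $\rho^{2r}$, that agent chooses no neighbor in the next $2r$ backward steps. This produces a renewal.

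2. *For neighbors, $\tilde K_{uv}\ge\kappa c$.* It suffices that $u$ chooses $v$ at the first backward step, that the link delivers, and that $v$ chooses no neighbor for $3r$ steps. This has probability at least $ca_0\rho^{3r}$.

3. *The stationary law satisfies $\tilde\nu_v\asymp\pi_v$.* By the proof of Lemma 1, the probability that the path visits $(v,-t)$ tends to $\bar g_v$. The probability that $-lr$ is a renewal at $v$ therefore tends to $\bar g_v(1-c\deg v)^r$. By the ergodic theorem for the renewal chain and bounded convergence, $\tilde\nu_v$ is proportional to this limit.

Let $H(u,v)$ be the expected number of steps that $\tilde K$ needs to go from $u$ to $v$ and back. It satisfies the triangle inequality. Two facts hold for every finite irreducible chain [18, Sec. 2.2]:

- The mean time between uses of the transition $u\to v$ is $1/(\tilde\nu_u\tilde K_{uv})$. In particular, $H(u,v)\le1/(\tilde\nu_u\tilde K_{uv})$.
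- Starting from $v\ne b$, the expected number of visits to $v$ before reaching $b$ is $\tilde\nu_vH(v,b)$. From any other start, it is no larger.

Apply the first fact along a path from $v$ to $b$ that attains the minimum in the definition of $\Lambda$. Properties 2 and 3 give $\tilde\nu_vH(v,b)\le Cn\Lambda/c$. Summing over $v$ shows that the expected number of renewals needed to reach $b$ is at most $Cn^2\Lambda/c$. Property 1 converts this into the stated time bound. ∎
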